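\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathbb{D}}
\newcommand{\PT}{\mathbb{P}(T)}
\newcommand{\Z}{\mathbb{Z}}

\title{\Large\bf A tropical characterization of single-peaked domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which domains of strict preferences over a finite set admit, for every status quo, a tops-only rule that is efficient, strategy-proof and individually rational. Among minimally rich domains whose betweenness relation satisfies a transitivity condition, they are exactly the rich single-peaked domains on tropical polytopes. Symmetric betweenness gives trees; without symmetry, every dimension occurs. We also determine all unanimous and strategy-proof rules on the full single-peaked domain of a tropical polytope. Each of them is tops-only, efficient and group strategy-proof.
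\end{abstract}

\section{Introduction}

When preferences are single-peaked on a line or a tree \citep{black,demange}, a society can decide efficiently and anonymously without giving anyone a reason to lie. A long-standing question is whether these possibilities require single-peakedness \citep[see][]{barbera}. \citet{bp} approach it through \emph{extreme rules}, which project a fixed leaf of a tree onto the hull of the agents' peaks. They show that all these rules are strategy-proof on a minimally rich domain exactly when the domain is single-peaked on that tree. The tree, however, is built into the rules. What the rules achieve can be stated without it: they are efficient, and they leave nobody worse off than at the leaf, which acts as a status quo. Any other node can play the same role. In this paper we start from these properties and ask what geometry they force.

The answer is a \emph{tropical polytope}: a finite set of integer vectors, taken up to the addition of a constant to all coordinates, that is closed under coordinatewise maximum. We consider strict preferences over a finite set with no given structure. Say that $y$ lies between $x$ and $z$ if every admissible preference with peak $x$ ranks $y$ at least as high as $z$. We call a minimally rich domain \emph{regular} if this relation has a transitivity property that shortest routes have in every network, directed or not. Theorem~\ref{main} shows that a regular domain admits a tops-only, efficient, strategy-proof and individually rational rule for every status quo if and only if it is a rich single-peaked domain on a tropical polytope. The rule is then unique, and it projects the status quo onto the tropical hull of the peaks. If betweenness is symmetric, the polytope is a tree. In general it can have any dimension, and Leontief preferences over budget shares are a leading example. Theorem~\ref{rules} extends the theorem of \citet{moulin} to these spaces. On the full single-peaked domain of a tropical polytope, the unanimous and strategy-proof rules are exactly those given by committees that vote between adjacent alternatives, subject to three explicit conditions. All these rules are tops-only, efficient and group strategy-proof.

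Several papers derive the shape of a domain from the rules it admits. On path-connected domains, \citet{css} obtain a weak form of single-peakedness on a tree, and \citet{csz} obtain single-peakedness on a tree using random rules. \citet{cz} classify the non-dictatorial domains within a class of path-connected domains. Path-connectedness links two alternatives when they can exchange the first two positions of a ranking, which is a symmetric relation. We assume neither connectedness nor symmetry. \citet{cm} and \citet{bmn23} describe a domain by partial orders read off from a single unanimous rule. By requiring efficiency and letting the status quo vary, we obtain one distance and one convex structure for the whole domain. On lines and trees our rules are the target rules of \citet{thomson} and \citet{klaus}.

A second literature describes the strategy-proof rules on a given space, including trees \citep{danilov,sv}, subsets of grids \citep{bmn97} and property spaces \citep{npa}. For property spaces, \citet{npb} show that an efficient and strategy-proof rule is almost dictatorial unless the space is a median space of dimension at most two. Their betweenness is symmetric, and Corollary~\ref{nash} shows that no bound on dimension survives without symmetry. The closest positive result is due to \citet{bgss}. For Leontief utilities on the budget simplex, they show that the Nash product rule is efficient and group strategy-proof, and they characterize it with a fairness axiom. Our results, for finite sets, explain why Leontief structure must appear, allow all single-peaked preferences, and give all the rules.

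Tropical convexity and its projection map are developed by \citet{ds}, and their relation to directed distances by \citet{hk}. \citet{comaneci} studies location problems for the continuous counterpart of our single-peaked preferences. Our adjacency relation appears in the work of \citet{hh} on lattices with an action of $\Z$. These papers concern geometry and optimization rather than incentives. The proof of Theorem~\ref{rules} uses an ordinal form of supermodularity in the spirit of \citet{ms}, and a passage from local to global optimality familiar from \citet{murota}.

Section~\ref{model} sets out the model, and Section~\ref{extreme} defines extreme rules on a tropical polytope. Section~\ref{result} characterizes the domains and Section~\ref{all} the rules.

\section{Model}\label{model}

There is a finite set $X$ of at least three alternatives and a set $N=\{1,\dots,n\}$ of agents, with $n\ge2$. A \emph{preference} $P_i$ is a strict linear order on $X$. Its best alternative $\tau(P_i)$ is its \emph{peak}. We write $y\,R_i\,z$ if $y\,P_i\,z$ or $y=z$. A \emph{domain} $\D$ is a set of preferences, common to all agents. It is \emph{minimally rich} if every alternative is the peak of one of its members. A \emph{rule} is a map $f:\D^n\to X$.

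\begin{defn}
A rule $f$ is \emph{strategy-proof} if $f(P)\,R_i\,f(P_i',P_{-i})$ for all $P$, $i$ and $P_i'$. It is \emph{group strategy-proof} if there are no $P$, non-empty $S\subseteq N$ and $P'_S$ with $f(P'_S,P_{-S})\,P_i\,f(P)$ for all $i\in S$.
\end{defn}

\begin{defn}
A rule is \emph{efficient} if there is never an alternative that all agents strictly prefer to its outcome. It is \emph{unanimous} if it selects the common peak whenever all peaks agree. It is \emph{tops-only} if it depends only on the agents' peaks, and \emph{anonymous} if it is invariant under permutations of the agents.
\end{defn}

The next property is individual rationality with respect to a status quo $a$.

\begin{defn}
A rule $f$ \emph{protects} $a\in X$ if $f(P)\,R_i\,a$ for all $P$ and $i$.
\end{defn}

A minimally rich domain has its own notion of betweenness. For $x,z\in X$, let
\[
I(x,z)=\{y\in X: y\,R_i\,z\text{ for every }P_i\in\D\text{ with }\tau(P_i)=x\}.
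\]
Then $x,z\in I(x,z)$ and $I(x,x)=\{x\}$. For fixed $x$, the relation $y\in I(x,z)$ is an intersection of linear orders, so it is transitive and antisymmetric. We use these facts without further mention. The sets $I(x,z)$ and $I(z,x)$ may differ.

\begin{defn}
A minimally rich domain is \emph{regular} if
\[
y\in I(x,a)\text{ and }z\in I(y,a)\quad\Longrightarrow\quad y\in I(x,z)\text{ and }z\in I(x,a).
\]
\end{defn}

Regularity says that if $y$ is on the way from $x$ to $a$, and $z$ is on the way from $y$ to $a$, then $x,y,z,a$ occur in this order. It holds whenever $I(x,z)=\{y:d(x,y)+d(y,z)=d(x,z)\}$ for a function $d$ that satisfies the triangle inequality. It therefore covers the unrestricted domain, the rich generalized single-peaked domains of \citet{npa}, and the domain of all preferences that decline along shortest routes in a strongly connected directed network with positive lengths.

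\section{Extreme Rules on a Tropical Polytope}\label{extreme}

Vectors in $\Z^k$ are ordered coordinatewise, and $u<v$ means $u\le v$ and $u\ne v$. Their coordinatewise maximum is $u\vee v$. For $t\in\Z$, the \emph{translate} $u+t$ is obtained by adding $t$ to every coordinate. Let
\[
\delta(x,z)=\max_j\,(x_j-z_j)=\min\{t\in\Z:x\le z+t\}.
\]

\begin{defn}
A finite set $T\subseteq\Z^k$ is a (discrete) \emph{tropical polytope} if no two of its elements are translates of each other and the set $\Lambda=\{x+t:x\in T,\ t\in\Z\}$ is closed under $\vee$.
\end{defn}

To check closure it suffices to show that
\begin{equation}\label{closure}
x\vee(y+s)\in\Lambda\quad\text{for all }x,y\in T\text{ and integers }s\text{ with }-\delta(y,x)\le s\le\delta(x,y),
\end{equation}
since for other $s$ the vectors $x$ and $y+s$ are comparable.

In this section $X=T$. Each vector of $\Lambda$ \emph{represents} the alternative of which it is a translate, and we use the same letter for both. The function $\delta$ satisfies the triangle inequality, is non-decreasing in its first argument and is non-increasing in its second. Moreover $\delta(x,z)+\delta(z,x)\ge1$ when $x$ and $z$ represent different alternatives.

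The common lower bounds in $\Lambda$ of $u,v\in\Lambda$ form a non-empty set that is bounded above and closed under $\vee$. It therefore has a greatest element, denoted $u\wedge v$. This need not be the coordinatewise minimum. The second formula for $\delta$ gives, for vectors in $\Lambda$,
\begin{equation}\label{max}
\delta(u\vee v,z)=\max\{\delta(u,z),\delta(v,z)\},\qquad
\delta(x,u\wedge v)=\max\{\delta(x,u),\delta(x,v)\}.
\end{equation}

The \emph{interval} from $x$ to $z$ is
\[
[x,z]=\{y\in X:\delta(x,y)+\delta(y,z)=\delta(x,z)\}.
\]
It does not depend on the choice of representatives. The triangle inequality yields
\begin{gather}
y\in[x,z]\iff y+\delta(x,y)\le z+\delta(x,z),\label{order}\\
x\le y\le z\text{ and }\delta(x,z)=0\ \Longrightarrow\ \delta(x,y)=\delta(y,z)=0\text{ and }y\in[x,z].\label{sandwich}
\end{gather}

\begin{defn}
A preference $P_i$ is \emph{single-peaked on $T$} if $y\,R_i\,z$ whenever $y\in[\tau(P_i),z]$. The set of all such preferences is $\PT$. A minimally rich domain $\D\subseteq\PT$ is a \emph{rich single-peaked domain on $T$} if $I(x,z)=[x,z]$ for all $x,z$.
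\end{defn}

Richness says that a peak reveals no comparisons beyond those required by single-peakedness. By \eqref{order}, the relation $y\in[x,z]$ is a partial order for fixed $x$. The preferences in $\PT$ with peak $x$ are its linear extensions. Hence $\PT$ is rich, and for each $z$ it contains a preference with peak $x$ that ranks exactly the members of $[x,z]$ weakly above $z$. Every rich single-peaked domain is regular.

\begin{example}[Trees]\label{tree}
Let $d$ be the distance in a tree on $X$, and fix a node $o$. Give each node $x$ one integer coordinate for each leaf $\ell$, namely $x_\ell=\frac12(d(x,\ell)-d(x,o)-d(o,\ell))$. Since every path extends to a leaf, $\delta(x,y)=\frac12(d(x,y)-d(x,o)+d(y,o))$. So $[x,y]$ is the path from $x$ to $y$. A node $m$ of this path lies, for each $\ell$, on the path to $\ell$ from $x$ or from $y$. Therefore $m=(x-\delta(x,m))\vee(y-\delta(y,m))$. Along the path, $\delta(x,m)-\delta(y,m)$ rises in unit steps from $-\delta(y,x)$ to $\delta(x,y)$, so \eqref{closure} holds. Here $\PT$ is the usual single-peaked domain on the tree.
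\end{example}

\begin{example}[One-way rings]
Let $T$ consist of the vectors $(1,\dots,1,0,\dots,0)\in\Z^k$ with $j$ ones, for $j=0,\dots,k-1$. Then $\Lambda$ is a chain. The only single-peaked preference with peak $j$ is $j,j+1,j+2,\dots$ modulo $k$. Think of choosing the hour of a daily departure, when everyone wants to leave as soon as possible after becoming ready. For $k=3$ this domain is the Condorcet cycle.
\end{example}

\begin{example}[Budgets]\label{budget}
For $r\ge1$, let $T=\{x\in\{0,\dots,r\}^k:\min_jx_j=0\}$. Then $\Lambda=\{x\in\Z^k:x_j-x_l\le r\text{ for all }j,l\}$ is closed under $\vee$, and $T$ has dimension $k-1$ modulo translation.

On this or any other tropical polytope, put $c(z)=\ln\sum_je^{z_j}$ and read $z$ as the budget that gives project $j$ the share $e^{z_j-c(z)}$. The Leontief utility $U_x(z)$ of an agent with ideal budget $x$ is the smallest ratio of an actual share to her ideal share. Thus
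\begin{equation}\label{leontief}
\ln U_x(z)=c(x)-c(z)-\delta(x,z)=c(x)-c\bigl(z+\delta(x,z)\bigr).
\end{equation}
Since $c$ is strictly increasing, \eqref{order} shows that any way of breaking the ties of $U_x$ gives a single-peaked preference with peak $x$.
\end{example}

\begin{defn}
The \emph{extreme rule on $T$ with status quo $a$} selects, when the peaks are $x^1,\dots,x^n$, the alternative represented by
\[
f^a(P)=\bigvee_{i\in N}\bigl(x^i-\delta(x^i,a)\bigr).
\]
\end{defn}

This is the greatest vector below $a$ that can be formed from the peaks by translations and maxima, that is, the tropical projection of $a$ onto their hull.

\begin{proposition}\label{ext}
On any $\D\subseteq\PT$, the rule $f^a$ is tops-only, anonymous, efficient and strategy-proof, and it protects $a$. If $\D$ is rich, it is the only tops-only, unanimous and strategy-proof rule that protects $a$.
\end{proposition}

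\begin{proof}
The first two properties are clear. Represent the peaks so that $\delta(x^i,a)=0$, and let $m=\bigvee_ix^i$. Then $x^i\le m\le a$. By \eqref{sandwich}, $\delta(x^i,m)=0$ and $m\in[x^i,a]$, so $a$ is protected.

For any $w$, \eqref{max} gives $\delta(m,w)=\max_i\delta(x^i,w)$. Hence $m\in[x^i,w]$ for every agent $i$ who attains this maximum. This proves efficiency. Suppose that agent $i$ changes her report and the formula gives $m'$. Then $\delta(x^l,m')=0$ for $l\ne i$, while $\delta(x^i,m')\ge\delta(x^i,a)=0$ because $m'\le a$. So $i$ attains the maximum for $w=m'$, and $m\,R_i\,m'$.

Now let $\D$ be rich, let $f$ have the stated properties, and let $z$ be its outcome at these peaks. Since $f$ is tops-only and protects $a$, we have $z\in[x^i,a]$ for all $i$. Represent $z$ so that $\delta(z,a)=0$. Then $\delta(x^i,z)=0$ for all $i$, so $x^i\le m\le z$ and $m\in[x^i,z]$. Move the peaks to $m$ one at a time. If the move of agent $i$ takes the outcome from $z$ to $z'$, then strategy-proofness, tops-onlyness and richness give $z\in[x^i,z']$ and $z'\in[m,z]$. Regularity gives $z'\in[x^i,z]$, so $z'=z$. The outcome never changes, and unanimity yields $z=m$.
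\end{proof}

On a tree, $f^a(P)$ is efficient and lies on the path from each peak to $a$. It is therefore the node nearest to $a$ in the path hull of the peaks. When $a$ is a leaf, this is the extreme rule of \citet{bp}.

\section{The Main Result}\label{result}

We return to a set $X$ with no structure.

\begin{theorem}\label{main}
Let $\D$ be a minimally rich domain and let $n\ge2$. The following are equivalent.
\begin{enumerate}
\item $\D$ is regular, and every $a\in X$ is protected by some tops-only, efficient and strategy-proof rule on $\D^n$.
\item $X$ can be identified with a tropical polytope $T$ in such a way that $\D$ is a rich single-peaked domain on $T$.
\end{enumerate}
In this case the rule in statement 1 is unique for each $a$, and it is the extreme rule $f^a$.
\end{theorem}

\begin{proof}
$(2\Rightarrow1)$ and uniqueness follow from Proposition~\ref{ext} and the regularity of rich single-peaked domains.

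$(1\Rightarrow2)$ We first construct an integer-valued distance whose intervals are the sets $I(x,a)$. We then use efficiency to obtain closure under maxima.

For each $a$, fix a rule as in statement 1. Let $g_a(x,y)$ be its outcome when agent 1 has peak $x$ and all others have peak $y$. By efficiency, $g_a(x,x)=x$.

\begin{claim}\label{gate}
The alternative $m=g_a(x,y)$ satisfies:
\begin{enumerate}
\item[(a)] $m\in I(x,a)\cap I(y,a)$;
\item[(b)] $m\in I(x,z)$ for all $z\in I(y,a)$, and $m\in I(y,z)$ for all $z\in I(x,a)$;
\item[(c)] $m\in I(x,w)\cup I(y,w)$ for all $w\in X$.
\end{enumerate}
\end{claim}

\begin{proof}
Part (a) holds because the rule is tops-only and protects $a$. If (c) failed, some preference with peak $x$ and some preference with peak $y$ would both rank $w$ above $m$, contrary to efficiency.

Strategy-proofness gives $m\in I(x,g_a(z,y))$ for every $z$. Changing the reports of agents $2,\dots,n$ one at a time gives $m\in I(y,g_a(x,z))$ in the same way. Now let $z\in I(y,a)$ and put $m'=g_a(z,y)$. By (a), $m'\in I(z,a)$, so regularity gives $z\in I(y,m')$. Also $m'\in I(y,g_a(z,z))=I(y,z)$. Hence $m'=z$, and $m\in I(x,z)$. The other half of (b) is symmetric.
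\end{proof}

\begin{claim}\label{tail}
If $z\in I(x,a)$ and $y\in I(x,z)$, then $z\in I(y,a)$.
\end{claim}

\begin{proof}
Let $m=g_a(y,z)$. By Claim~\ref{gate}, $m\in I(z,a)$ and $m\in I(y,z)$. By regularity, the first of these gives $z\in I(x,m)$ and the second gives $m\in I(x,z)$. So $z=m\in I(y,a)$.
\end{proof}

Call $(x,y)$ an \emph{arc} if $x\ne y$ and $I(x,y)=\{x,y\}$. The arc \emph{leads to $a$} if $y\in I(x,a)$. A \emph{walk} is a possibly empty sequence of arcs, each starting where the previous one ends.

\begin{claim}\label{arcs}
Let $(x,y)$ be an arc and let $a,t,z\in X$.
\begin{enumerate}
\item[(a)] Exactly one of $y\in I(x,a)$ and $x\in I(y,a)$ holds.
\item[(b)] Exactly one of $x\in I(t,y)$ and $y\in I(t,x)$ holds.
\item[(c)] We have $z\in I(t,a)$ if and only if some walk from $t$ to $z$ uses only arcs leading to $a$. In particular, there is a walk from any alternative to any other.
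\end{enumerate}
\end{claim}

\begin{proof}
Write $v\preceq u$ if $v\in I(u,a)$. This relation is reflexive, and it is transitive by regularity. If $v\preceq u$ and $u\preceq v$, regularity gives $v\in I(u,u)$, so $v=u$. Thus $\preceq$ is a partial order.

(a) By Claim~\ref{gate}(b), $g_a(x,y)\in I(x,y)=\{x,y\}$. By Claim~\ref{gate}(a), one of the two statements holds. Antisymmetry of $\preceq$ rules out both.

(b) Let $m=g_y(t,x)$. By Claim~\ref{gate}, $m\in I(x,y)=\{x,y\}$ and $m\in I(t,x)\cap I(t,y)$. So one statement holds, and both cannot.

(c) If such a walk exists, then $z\preceq t$ by transitivity. Conversely, if $z\preceq t$, take a maximal $\preceq$-chain from $t$ down to $z$. Let $u,v$ be consecutive in it, with $v\preceq u$. For any $w\in I(u,v)$ we have $w\in I(u,a)$, and $v\in I(w,a)$ by Claim~\ref{tail}. So $v\preceq w\preceq u$, and maximality gives $w\in\{u,v\}$. Hence $(u,v)$ is an arc leading to $a$. For the last statement take $z=a$.
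\end{proof}

Give an arc $(x,y)$ the length $\varepsilon_a(x,y)=0$ if it leads to $a$, and $\varepsilon_a(x,y)=1$ otherwise. The next claim is the central step. It implies that the length of a closed walk is the same for every status quo.

\begin{claim}\label{potential}
Let $(a,b)$ be an arc. Put $\chi(t)=1$ if $a\in I(t,b)$, and $\chi(t)=0$ if $b\in I(t,a)$. Then for every arc $(x,y)$,
\[
\varepsilon_a(x,y)-\varepsilon_b(x,y)=\chi(x)-\chi(y).
\]
\end{claim}

\begin{proof}
The function $\chi$ is well defined by Claim~\ref{arcs}(b).

\textbf{Case 1:} $\chi(x)=\chi(y)=1$. Then $I(x,a)\subseteq I(x,b)$ and $I(y,a)\subseteq I(y,b)$. If $y\in I(x,a)$, both lengths are $0$. Otherwise Claim~\ref{arcs}(a) gives $x\in I(y,a)\subseteq I(y,b)$, and both lengths are $1$.

\textbf{Case 2:} $\chi(x)=1$ and $\chi(y)=0$. If $y\in I(x,a)$, then $b\in I(y,a)$ and regularity give $b\in I(x,a)$, which is false. So $\varepsilon_a(x,y)=1$. If $x\in I(y,b)$, then $a\in I(x,b)$ and regularity give $a\in I(y,b)$, which is also false. So $\varepsilon_b(x,y)=0$ by Claim~\ref{arcs}(a).

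The other two cases follow by the same arguments with $a$ and $b$ interchanged.
\end{proof}

Let $d_a(x,y)$ be the least $\varepsilon_a$-length of a walk from $x$ to $y$. Fix $o\in X$ and write $d=d_o$. This function is integer-valued, satisfies the triangle inequality, and has $d(x,x)=0$.

\begin{claim}\label{distance}
For all $x,y\in X$:
\begin{enumerate}
\item[(a)] for every $a$, we have $y\in I(x,a)$ if and only if $d(x,y)+d(y,a)=d(x,a)$;
\item[(b)] as $a$ varies, $d(x,a)-d(y,a)$ takes every integer value from $-d(y,x)$ to $d(x,y)$.
\end{enumerate}
\end{claim}

\begin{proof}
Summing Claim~\ref{potential} along walks from $x$ to $y$ gives, for each arc $(a,b)$,
\begin{equation}\label{step}
d_a(x,y)-d_b(x,y)=\chi(x)-\chi(y).
\end{equation}
Fix $a$ and sum \eqref{step} over the arcs of a walk from $a$ to $o$. We obtain a function $h$ with $d_a(x,y)=d(x,y)+h(x)-h(y)$ for all $x,y$. By Claim~\ref{arcs}(c), $d_a(x,a)=0$, so $h(x)=h(a)-d(x,a)$. Therefore
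\[
d_a(x,y)=d(x,y)+d(y,a)-d(x,a).
\]
Claim~\ref{arcs}(c) says that the left side vanishes exactly when $y\in I(x,a)$. This proves (a).

The last display and \eqref{step} show that $d(x,a)-d(y,a)$ changes by at most one when $a$ moves along an arc. It equals $-d(y,x)$ at $a=x$ and $d(x,y)$ at $a=y$. Following a walk from $x$ to $y$ proves (b).
\end{proof}

We can now construct the polytope. Associate with each $x$ the vector $\hat x=(d(x,w))_{w\in X}$, and let $T=\{\hat x:x\in X\}$. The triangle inequality gives $\delta(\hat x,\hat z)=d(x,z)$, with the maximum attained at $w=z$. If $x\ne z$, then $z\notin I(x,x)$, so $d(x,z)+d(z,x)>0$ by Claim~\ref{distance}(a). Hence $\hat x$ and $\hat z$ are not translates.

To verify \eqref{closure}, let $s$ be an integer with $-d(y,x)\le s\le d(x,y)$. By Claim~\ref{distance}(b), there is $a$ with $d(x,a)-d(y,a)=s$. Let $m=g_a(x,y)$. Claims~\ref{gate}(a) and \ref{distance}(a) give $d(x,m)-d(y,m)=s$. For every $w$, the triangle inequality gives
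\[
d(m,w)\ge d(x,w)-d(x,m)\qquad\text{and}\qquad d(m,w)\ge d(y,w)-d(y,m).
\]
By Claim~\ref{gate}(c), at least one of these is an equality. Consequently
\[
\hat x\vee(\hat y+s)=\hat m+d(x,m),
\]
and $T$ is a tropical polytope. By Claim~\ref{distance}(a), its intervals are the sets $I(x,a)$. So $\D$ is a rich single-peaked domain on $T$.
\end{proof}

\begin{corollary}
Suppose that the statements of Theorem~\ref{main} hold. Then $I(x,z)=I(z,x)$ for all $x,z$ if and only if there is a tree on $X$ in which each $I(x,z)$ is the path from $x$ to $z$.
\end{corollary}

\begin{proof}
Paths in a tree are symmetric. Conversely, under symmetry the arcs are the two orientations of the edges of a connected graph $G$. Fix $a$. By Claim~\ref{arcs}(a), each edge has exactly one orientation leading to $a$, and no such arc starts at $a$.

Suppose that $(x,y)$ and $(x,y')$ both lead to $a$, and let $m=g_a(y,y')$. Claim~\ref{gate}(c) with $w=x$ gives $m\in\{x,y,y'\}$. Since $m\in I(y,a)$, we have $m\ne x$; say $m=y$. Then $y\in I(y',a)$ and $y'\in I(x,a)$, so regularity gives $y'\in I(x,y)$ and hence $y'=y$. Thus at most one arc leading to $a$ starts at each $x\neq a$. So $G$ has at most $|X|-1$ edges and is a tree. By Claim~\ref{arcs}(c), $I(x,a)$ is its path from $x$ to $a$.
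\end{proof}

\begin{remark}
Regularity cannot be deleted from statement 1. Let $X$ be the integers modulo 4, with the four preferences $x,\,x+1,\,x-1,\,x+2$. This domain is not regular, since $1\in I(0,3)$ and $2\in I(1,3)$ but $2\notin I(0,3)$. Viewing $X$ as a square, all four preferences are separable in its two binary issues. The rule that changes an issue from its value at $a$ only by unanimous consent is tops-only and strategy-proof, and it protects $a$. It selects a peak, except possibly when it selects $a$ and both $a-1$ and $a+1$ are peaks. In that case one agent prefers only $a-1$ to $a$, and another prefers $a$ to $a-1$. So the rule is efficient.
\end{remark}

\begin{remark}
Tops-onlyness cannot be deleted either. The domain $\{abc,bac,bca,cab\}$ is regular. To protect $b$, select the first peak in the list $b,a,c$. To protect $c$, select the first peak in the list $c,b,a$. To protect $a$, select $b$ if it is everyone's peak, otherwise $c$ if everyone prefers $c$ to $a$, and otherwise $a$. These three rules are efficient and strategy-proof. But a tops-only rule protecting $a$ must select $a$ when the set of peaks is $\{b,c\}$. This is inefficient when the preferences are $bca$ and $cab$, so statement 2 fails.
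\end{remark}

\begin{remark}
The theorem of \citet{bp} extends to every tropical polytope $T\subseteq\Z^k$. Let $\ell^j=\bigvee_{x\in T}(x-x_j)$. Then $\delta(x,\ell^j)=x_j$, and in Example~\ref{tree} these alternatives are the leaves. A minimally rich domain is contained in $\PT$ if and only if the $k$ rules $f^{\ell^j}$ are strategy-proof on it. One direction is Proposition~\ref{ext}. The other follows their argument. If $y\in[x,z]$, choose $j$ with $x_j-z_j=\delta(x,z)$. Then $x-x_j\le y-y_j\le z-z_j$. Under $f^{\ell^j}$, an agent with peak $x$ who faces only peaks at $y$ obtains $y$, and she can obtain $z$ by reporting it. So she must weakly prefer $y$ to $z$.
\end{remark}

\section{Strategy-Proof Rules on a Tropical Polytope}\label{all}

Throughout this section $X=T$ and $\D=\PT$. Two alternatives $y,z$ are \emph{adjacent} if $\delta(y,z)+\delta(z,y)=1$. Equivalently, they have representatives with $y<z<y+1$. For these representatives, $\delta(y,z)=0$ and $\delta(z,y)=1$, and $\delta(x,y)-\delta(x,z)\in\{0,1\}$ for every $x$. The value $0$ means $y\in[x,z]$, and the value $1$ means $z\in[x,y]$. Hence
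\begin{equation}\label{vote}
z\,P_i\,y\iff\delta(\tau(P_i),z)<\delta(\tau(P_i),y).
\end{equation}
In particular, an agent's peak determines her vote between adjacent alternatives.

Any two distinct alternatives have representatives $u,v$ with $\delta(v,u)=1$. The following lemma relates their comparison to two comparisons of adjacent alternatives.

\begin{lemma}\label{pair}
Let $u,v\in\Lambda$ represent distinct alternatives, with $\delta(v,u)=1$. Then $v-1<u\wedge v<v$ and $u<u\vee v<u+1$. An agent with peak $x$ prefers $v$ to $u\wedge v$ if and only if $v\in[x,u]$. In that case she also prefers $u\vee v$ to $u$.
\end{lemma}

\begin{proof}
Since $v\le u+1$ and $v\not\le u$, we have $v-1\le u\wedge v<v$ and $u<u\vee v\le u+1$. The equality $u\vee v=u+1$ would force $v=u+1$, which is excluded. Since $\delta(u,v)\ge0$, \eqref{max} gives $\delta(u,u\wedge v)=\delta(u,v)\ne\delta(u,v-1)$. So $u\wedge v\ne v-1$.

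By \eqref{max} and \eqref{vote}, the agent prefers $v$ to $u\wedge v$ exactly when $\delta(x,v)<\delta(x,u)$. As $\delta(v,u)=1$, this means $v\in[x,u]$. It implies $\delta(x,u\vee v)\le\delta(x,v)<\delta(x,u)$, and \eqref{vote} applies again.
\end{proof}

\begin{defn}
A \emph{committee system} assigns a family $W(z,y)$ of subsets of $N$ to each ordered pair of adjacent alternatives, subject to the following conditions.
\begin{enumerate}
\item[(C1)] $W(z,y)$ contains $N$ and is closed under supersets. Moreover, $S\in W(z,y)$ if and only if $N\setminus S\notin W(y,z)$.
\item[(C2)] For $u,v$ as in Lemma~\ref{pair}, $W(v,u\wedge v)\subseteq W(u\vee v,u)$.
\item[(C3)] If $x<y<z<x+1$ in $\Lambda$, and $N$ is partitioned into possibly empty sets $S_1,S_2,S_3$, then at least one and at most two of the following hold:
\[
S_1\in W(y,x),\qquad S_2\in W(z,y),\qquad S_3\in W(x,z).
\]
\end{enumerate}
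At a profile $P$, an alternative $z$ \emph{beats} an adjacent alternative $y$ if $\{i:z\,P_i\,y\}\in W(z,y)$. It is a \emph{winner} if it beats every adjacent alternative.
\end{defn}

On a tree, $u\wedge v$ is the neighbor of $v$ in the direction of $u$, and $u\vee v$ is the neighbor of $u$ in the direction of $v$. There (C2) is the familiar nesting of committees along a path, and (C3) is vacuous.

In general, $\delta(t,\cdot)$ falls at exactly one step of a chain $x<y<z<x+1$. By \eqref{vote}, the agents who prefer $y$ to $x$, those who prefer $z$ to $y$, and those who prefer $x$ to $z$ therefore partition $N$. Every partition arises, by placing the peaks of its three parts at $y$, $z$ and $x$ respectively. So, given (C1), condition (C3) says precisely that \emph{beating is transitive on each such triple at every profile}.

\begin{theorem}\label{rules}
Let $T$ be a tropical polytope. Every committee system has exactly one winner at each profile in $\PT^n$. A rule on $\PT^n$ is unanimous and strategy-proof if and only if it selects the winner of some committee system. Every such rule is tops-only, efficient and group strategy-proof.
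\end{theorem}

\begin{proof}
(\emph{Sufficiency.}) Fix a committee system. Lemma~\ref{pair}, (C1) and (C2) give the following, for $u,v$ as in that lemma.
\begin{quote}
$(*)$ If $v$ beats $u\wedge v$ at $P$, then $u\vee v$ beats $u$ at every profile at which the agents in $\{i:v\in[\tau(P_i),u]\}$ have the same peaks as at $P$.
\end{quote}

\begin{claim}
Every profile has a winner.
\end{claim}

\begin{proof}
Fix the profile and a vector $o\in\Lambda$. Call $z\in\Lambda$ \emph{good} if $\delta(o,z)=0$ and $z$ beats every $w\in\Lambda$ with $z-1<w<z$ and $o\le w$. The vector $o$ is good, and each alternative has only one representative with $\delta(o,z)=0$. So there is a maximal good vector $z$.

Suppose that $z$ is not a winner. Choose $y\in\Lambda$ minimal among the vectors that satisfy $z<y<z+1$ and beat $z$. If $o\le y-1$, then $z$ would beat $y-1$, which represents the same alternative as $y$. Hence $\delta(o,y)=0$. We show that $y$ is good, contradicting the maximality of $z$.

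Let $w\in\Lambda$ satisfy $y-1<w<y$ and $o\le w$. Put $p=w\vee z$, so that $z\le p\le y$.

First, either $p=w$ or $p$ beats $w$. Indeed, if $p\ne w$, then $z\not\le w$ and $z<y<w+1$. So Lemma~\ref{pair} applies with $v=z$ and $u=w$. Since $o\le w\wedge z$ and $z$ is good, $z$ beats $w\wedge z$. By $(*)$, $p$ beats $w$.

Second, either $p=y$ or $y$ beats $p$. This is clear if $p=z$. If $z<p<y$, then $z$ beats $p$ by the minimality of $y$. Since $y$ beats $z$, transitivity on the chain $z<p<y<z+1$ shows that $y$ beats $p$.

If $p\in\{w,y\}$, these two facts say that $y$ beats $w$. Otherwise the same conclusion follows from transitivity on the chain $w<p<y<w+1$. Thus $y$ is good.
\end{proof}

Let $v$ be a winner at $P$, and let $u$ be another alternative. Represent them so that $\delta(v,u)=1$, and put $S=\{i:v\in[\tau(P_i),u]\}$. Every member of $S$ strictly prefers $v$ to $u$. By Lemma~\ref{pair}, $S\in W(v,u\wedge v)$, so $S\neq\emptyset$ by (C1). Thus winners are efficient; note that this uses only (C1).

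By $(*)$, $u$ is not a winner at any profile at which the members of $S$ keep their peaks. Taking this profile to be $P$ shows that the winner is unique. It also follows that any coalition that changes the winner from $v$ to $u$ includes a member of $S$, who is made worse off. So the rule selecting the winner is group strategy-proof. It is unanimous because it is efficient, and it is tops-only by \eqref{vote}.

\medskip
(\emph{Necessity.}) Let $f$ be unanimous and strategy-proof. We use the standard \emph{monotonicity} property of strategy-proof rules: an outcome $z$ is unchanged when an agent switches to a preference that ranks no new alternative above $z$. For $S\subseteq N$ and $Q,Q'\in\PT$, let $f_S(Q,Q')$ be the outcome when the agents in $S$ report $Q$ and the others report $Q'$. Changing reports one at a time shows that $f_S$ is a unanimous and strategy-proof rule for two agents. For alternatives $z,y$, fix a preference $Q^{zy}\in\PT$ with peak $z$ that ranks exactly the members of $[z,y]$ weakly above $y$.

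\begin{claim}\label{edge}
Let $z,y$ be adjacent and let $S\subseteq N$. Then $f_S(Q,Q')$ is the same for all $Q$ with peak $z$ and $Q'$ with peak $y$, and it belongs to $\{z,y\}$.
\end{claim}

\begin{proof}
Let $m=f_S(Q^{zy},Q')$. By copying the other's report, the first agent can obtain $y$ and the second can obtain $z$. So $m\in[z,y]$, and $Q'$ ranks $m$ weakly above $z$. If $m\ne y$, then
\[
\delta(y,m)\ge1-\delta(m,y)=1-\delta(z,y)+\delta(z,m)=\delta(y,z)+\delta(z,m).
\]
Hence $z\in[y,m]$, which forces $m=z$. Thus $f_S(Q^{zy},Q')\in\{z,y\}$ for every $Q'$ with peak $y$. Symmetrically, $f_S(Q,Q^{yz})\in\{z,y\}$ for every $Q$ with peak $z$.

Suppose that $f_S(Q^{zy},Q^{yz})=z$. By monotonicity, $f_S(Q^{zy},Q')$ cannot be $y$, so it is $z$. By monotonicity again, $f_S(Q,Q')=z$. The other case is symmetric.
\end{proof}

Let $W(z,y)$ consist of the sets $S$ for which this common value is $z$. Condition (C1) follows from unanimity, monotonicity and Claim~\ref{edge}.

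Next, $z=f(P)$ is a winner at every $P$. Let $y$ be adjacent to $z$, and let $S=\{i:z\,P_i\,y\}$. For $i\notin S$ we have $y\in[\tau(P_i),z]$, so $[y,z]\subseteq[\tau(P_i),z]$ by regularity. Hence switching these agents to $Q^{yz}$ places no new alternative above $z$. The same is true of switching the agents in $S$ to $Q^{zy}$. So $f_S(Q^{zy},Q^{yz})=z$, and $S\in W(z,y)$.

To prove (C2), suppose that $S\in W(v,u\wedge v)$ and $S\notin W(u\vee v,u)$. Fix $Q$ with peak $v$ and $Q'$ with peak $u$, and let $a=f_S(Q,Q')$. Against $Q$, a second agent with any preference peaked at $u\wedge v$ obtains $v$ and could obtain $a$. Against $Q'$, a first agent with any preference peaked at $u\vee v$ obtains $u$ and could obtain $a$. Strategy-proofness and richness give $v\in[u\wedge v,a]$ and $u\in[u\vee v,a]$. That is,
\[
\delta(u\wedge v,a)=\delta(v,a)\qquad\text{and}\qquad\delta(u\vee v,a)=1+\delta(u,a).
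\]
Since $u\wedge v\le u$, the first equation gives $\delta(v,a)\le\delta(u,a)$. Then \eqref{max} gives $\delta(u\vee v,a)=\delta(u,a)$, contradicting the second.

To prove (C3), let $P$ have peaks $y$, $z$ and $x$ on $S_1$, $S_2$ and $S_3$ respectively, and let $m=f(P)$. As a winner, $m$ is efficient. Every agent weakly prefers $f^m(P)$ to $m$ by Proposition~\ref{ext}, so $m=f^m(P)$. The translates of $x,y,z$ form a chain, so the formula for $f^m$ gives $m\in\{x,y,z\}$. Thus one of the three alternatives beats the other two. If all or none of the statements in (C3) held, beating would be cyclic on this triple. Hence (C3) holds, and $f$ selects the winner of the committee system $W$.
\end{proof}

Extreme rules give every agent a veto. In a large society, every tropical polytope also supports a rule that gives nobody one. It is a discrete counterpart of the rule of \citet{bgss}, and it is strategy-proof whether or not the agents' preferences are Leontief.

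\begin{corollary}\label{nash}
Let $T$ be a tropical polytope, and define $U$ as in Example~\ref{budget}. At every $P\in\PT^n$, the product $\prod_iU_{\tau(P_i)}(z)$ has a unique maximizer $z\in T$. The rule selecting it is anonymous, efficient and group strategy-proof. For all sufficiently large $n$, depending on $T$, it selects any alternative that is the peak of $n-1$ agents.
\end{corollary}

\begin{proof}
For $y<z<y+1$ in $\Lambda$, put $\rho(z,y)=c(z)-c(y)\in(0,1)$. This number depends only on the ordered pair of alternatives, and $\rho(y,z)=1-\rho(z,y)$.

It is irrational. Indeed, if it were $p/q$ with $p,q$ positive integers, the transcendence of $e$ would give the identity $(\sum_j\lambda^{z_j})^q=\lambda^p(\sum_j\lambda^{y_j})^q$ of Laurent polynomials in $\lambda$. Comparing highest degrees would make $p/q$ an integer.

Let $W(z,y)=\{S:|S|>n\rho(z,y)\}$. Irrationality gives (C1). It also gives (C3), because the three values of $\rho$ involved sum to one. For (C2), let $w$ be the coordinatewise minimum of $u$ and $v$. The numbers $e^{c(w)}$ and $e^{c(u\vee v)}$ have the same sum as $e^{c(u)}$ and $e^{c(v)}$, and the latter two lie between them. So $c(w)+c(u\vee v)\le c(u)+c(v)$. Since $u\wedge v\le w$, we get $\rho(u\vee v,u)\le\rho(v,u\wedge v)$, as required.

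By \eqref{leontief} and \eqref{vote}, moving from $y$ to an adjacent $z$ changes the logarithm of the product by $|\{i:z\,P_i\,y\}|-n\rho(z,y)$. This is never zero, and it is positive exactly when $z$ beats $y$. Every maximizer is therefore a winner, and Theorem~\ref{rules} applies. Anonymity is clear. Once $n\rho(z,y)>1$ for all ordered adjacent pairs, every set of $n-1$ agents belongs to every $W(z,y)$, which proves the last statement.
\end{proof}

\begin{remark}
The extreme rules have a welfare interpretation in the same utilities. Let $m=f^a(P)$. By \eqref{max} and \eqref{leontief}, the function $z\mapsto\min_iU_{\tau(P_i)}(z)/U_{\tau(P_i)}(a)$ is a positive multiple of $U_m$, so its unique maximizer is $m$. Thus $f^a$ maximizes the smallest proportional gain over the status quo, in the manner of the egalitarian solution of \citet{kalai}. On a regular domain, the purely ordinal requirements of Theorem~\ref{main} produce both the Leontief utilities and this way of comparing them.
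\end{remark}

\end{document}
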